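\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\hw}{\hat w}
\newcommand{\Ftr}{\hat F_{TbT}}
\newcommand{\Fva}{\hat F_{TbV}}
\newcommand{\etr}{\eta^*_{\mathrm{train}}}
\newcommand{\eva}{\eta^*_{\mathrm{valid}}}
\newcommand{\Rerm}{R_{\mathrm{ERM}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nmin}{\underline{n}}
\newcommand{\nmax}{\overline{n}}

\title{Sharp Guarantees for Tuning the Step Size by Train-by-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
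The step size of gradient descent can be learned from past tasks by minimizing either the final training loss (train-by-train) or a validation loss (train-by-validation). Wang, Yuan, Wu and Ge proved that the second choice is better for isotropic Gaussian least squares, provided the noise is large, there are fewer samples than dimensions, and the meta-objective is minimized exactly. We strengthen this result in two ways. First, for arbitrary bounded designs, every stable stationary point of the population validation objective has risk at most $9/8+o(1)$ times that of optimally tuned ridge regression as the unroll length grows. The constant $9/8$ is sharp. Meta-gradient descent reaches this guarantee with a number of tasks and steps independent of the dimension and the unroll length. The best previous constant we know is $1.2147$, for oracle-tuned gradient flow. Second, in the Gaussian model we determine the step size and risk that each meta-objective produces. Train-by-validation is strictly better at every noise level and every aspect ratio other than one, even with a single training task.
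\end{abstract}

\section{Introduction}

On noisy data, the step size of gradient descent controls both the speed of training and the amount of noise that is fitted. The learning-to-learn approach chooses it from experience: one runs the optimizer on sample tasks, scores the results by a meta-objective, and improves the score by meta-gradient descent \cite{maclaurin,andry,metz}. This can only succeed if the meta-objective rewards the right step size and local search can find that step size.

Wang, Yuan, Wu and Ge \cite{wang} studied these two requirements in two separate models. For a single noiseless quadratic, they proved that meta-gradient descent on the logarithm of the loss converges. For noisy least squares with $n$ standard Gaussian inputs in dimension $d$, they compared the exact minimizers of two meta-objectives. If $n\in[d/4,3d/4]$ and the noise level $\sigma$ is a large constant, then train-by-train has risk $\Omega(\sigma^2)$, while train-by-validation improves on the zero predictor by a small constant. This leaves open how close train-by-validation comes to the best possible risk, whether its nonconvex objective can be optimized by meta-gradient descent, and what happens for other $n$ and $\sigma$.

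In this paper we answer these questions, with optimization and generalization guarantees that hold for the same noisy problem.

\subsection{Our Results}

We ask two questions. What does meta-gradient descent find when it is run on the validation loss? How does the result compare with train-by-train?

Our first result allows an arbitrary input distribution with bounded sample covariance. As in \cite{wang}, the ground truth is isotropic across tasks. The benchmark $R^*$ is the risk of optimally tuned ridge regression. It is the Bayes risk when the ground truth and the noise are Gaussian.

\begin{theorem}[Informal version of Theorems~\ref{thm:land} and~\ref{thm:gd} and Proposition~\ref{prop:sharp}]
For a long enough unroll, every stationary point of the population validation objective in the stable range of step sizes has risk at most $(9/8+\epsilon)R^*$. Spurious local minima can exist, and they show that $9/8$ cannot be lowered. Meta-gradient descent reaches risk $(9/8+\epsilon)R^*$ with $O(1/\epsilon^2)$ tasks and $O(1/\epsilon)$ meta-steps.
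\end{theorem}

The hidden constants depend on the smoothness, the noise level and some fourth moments. They do not otherwise depend on the dimension, the condition number or the unroll length. Section~\ref{sec:opt} gives the details.

Our second result is set in the Gaussian model of \cite{wang}, with their truncation rule and with minimization over all step sizes.

\begin{theorem}[Informal version of Theorems~\ref{thm:tbt} and~\ref{thm:tbv}]
Fix any $\sigma>0$, let $d/n\to\gamma\neq1$, and let the unroll length $t$ grow at any rate. Train-by-train learns the step size $1/(1+\gamma)$ and has the risk of minimum-norm least squares. Train-by-validation learns the step size $s^*/t$, where $s^*$ is the unique root of an explicit equation, and has strictly smaller risk. Meta-gradient descent approaches $s^*$ at a linear rate. One training task suffices.
\end{theorem}

This implies both generalization theorems in the body of \cite{wang}, their Theorems~5 and~6. It removes the large noise assumption and the lower bounds on the number of tasks, and it extends the separation to $n>d$. For train-by-train to reach risk $(1+\epsilon)\sigma^2d/n$, they require $\tilde\Omega(d/\epsilon^2)$ samples per task and $\tilde\Omega(n^2/(\epsilon^4d^2))$ tasks. We require $O(d/\epsilon)$ samples and one task. Section~\ref{sec:gen} gives the details.

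\subsection{Related Work}

\paragraph{Learned optimizers.}
Metz et al.\ \cite{metz} observed the benefit of a validation meta-objective in experiments. For quadratic objectives, Takabe and Wadayama \cite{takabe} relate learned schedules to Chebyshev steps, and Song et al.\ \cite{song} prove that training a wide step size network converges. Those two works concern the speed of optimization. Bai et al.\ \cite{bai} study the train-validation split for learning a shared initialization, and find that splitting can hurt there.

\paragraph{Data-driven algorithm design.}
Sample complexity bounds for step size tuning begin with Gupta and Roughgarden \cite{gupta}; see \cite{jiao,sharma} for extensions. Goyal et al.\ \cite{goyal} approach the Bayes risk by tuning a Langevin sampler together with a regularizer. Their bound on the number of tasks grows with the dimension, and they assume access to a global minimizer of the meta-objective.

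\paragraph{Early stopping and ridge regression.}
The closest work to our first result is that of Ali, Kolter and Tibshirani \cite[Theorem~3]{ali}. Under an isotropic prior and for any design, they show that optimally stopped gradient flow is within a factor $1.2147$ of optimally tuned ridge. They compare the two risks one eigenvalue at a time, at a fixed stopping time. We use the same spectral comparison and add a Lagrange multiplier for stationarity. This lowers the constant to $1.125$ and makes it hold at every stationary point. It is known that risk curves along a gradient path can have several local minima \cite{heckel}. Stephenson et al.\ \cite{steph} study the analogous issue for cross-validated ridge.

The limiting risk curve \eqref{eq:limit} is known \cite{advani,ali}, as is the risk of minimum-norm least squares \cite{belkin,hastie}. Our part is to show that the curve has one stationary point and to identify what each empirical meta-objective selects. Patil et al.\ \cite{patil} prove that leave-one-out cross-validation is consistent along a gradient path whose total step length is bounded. Our search range includes unbounded total step lengths and divergent step sizes.

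\section{Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_A^2=v^\top Av$, and $\|Y\|_{L^p}=(\E|Y|^p)^{1/p}$. The pseudo-inverse of $X$ is $X^\dagger$. Functions act on symmetric matrices through their eigenvalues. The positive constants $c,C$ may change from line to line. They are absolute in Section~\ref{sec:opt} and Appendix~\ref{app:opt}.

\subsection{Learning-to-learn Framework}

A task has a ground truth $w^*\in\R^d$, training data $X\in\R^{n\times d}$ and $y=Xw^*+\xi$, and $n_2\ge1$ validation samples $y_j'=\ip{x_j'}{w^*}+\xi_j'$. Every noise variable has mean zero and variance $\sigma^2>0$. Put
\[
H=X^\top X/n,\qquad \rho=\sigma^2d/n,\qquad \hw=X^\dagger y .
\]
The inner optimizer starts at $w_{0,\eta}=0$ and performs $t$ steps of
$w_{\tau+1,\eta}=w_{\tau,\eta}-\eta X^\top(Xw_{\tau,\eta}-y)/n$.
Given $m$ independent tasks, the meta-objectives $\Ftr(\eta)$ and $\Fva(\eta)$ are the averages over the tasks of
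\[
\frac1n\|Xw_{t,\eta}-y\|^2\qquad\text{and}\qquad
\frac1{n_2}\sum_{j=1}^{n_2}\big(\ip{x_j'}{w_{t,\eta}}-y_j'\big)^2,
\]
respectively. A step size is judged on a new task, with $x'=x_1'$, by
\[
\Risk(\eta)=\E\ip{x'}{w_{t,\eta}-w^*}^2 .
\]
We often use the total step length $s=\eta t$ as the meta-parameter, and write $R_t(s)=\Risk(s/t)$ and $\hat F(s)=\Fva(s/t)$.

\section{Optimizing the Validation Objective}\label{sec:opt}

This section imposes no covariance structure on the inputs and no relation between $n$ and $d$. Training and validation inputs may have different distributions.

\begin{assumption}\label{as:gen}
The ground truth, the collection of all inputs, and the individual noise variables are mutually independent. The pairs $(X,x_j')$ all have the same law. Moreover $\E\,w^*w^{*\top}=I/d$, $\E\|x'\|^2=d$, and $\|H\|\le L$ almost surely.
\end{assumption}

Under this assumption $\E\hat F(s)=R_t(s)+\sigma^2$. Let $r_s(\lambda)=(1-s\lambda/t)^t$ and $q_s(\lambda)=(1-r_s(\lambda))/\lambda$, with $q_s(0)=s$. Solving the recursion gives
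\begin{equation}\label{eq:error}
w_{t,s/t}-w^*=-r_s(H)w^*+q_s(H)X^\top\xi/n .
\end{equation}
Define a probability measure on $[0,L]$ by $\mu(A)=\frac1d\E[x'^\top\mathbf 1_A(H)x']$. Then
\begin{equation}\label{eq:risk}
R_t(s)=\int\big(r_s^2+\rho\lambda q_s^2\big)\,d\mu,\qquad\text{and we set}\qquad R^*=\int\frac{\rho}{\lambda+\rho}\,d\mu .
\end{equation}
The case $t=\infty$ means gradient flow, for which $r_s(\lambda)=e^{-s\lambda}$. The number $R^*$ is the risk of the optimally tuned ridge estimator $(H+\rho I)^{-1}X^\top y/n$ \cite{ali}. We call a step size $\eta<1/L$ stable.

\begin{theorem}\label{thm:land}
Suppose Assumption~\ref{as:gen} holds. Let $\ell=2+\log(1+L/\rho)$ and $\ell\le t\le\infty$. For all $0\le s\le\min(1/\rho,t/L)$,
\begin{equation}\label{eq:dom}
R_t(s)\le\Big(\frac98+\frac{C\ell}{t}\Big)R^*+\frac2\rho\,|R_t'(s)| .
\end{equation}
Every stationary point $s\in[0,t/L)$ of $R_t$ satisfies $R_t(s)\le(9/8+C\ell/t)R^*$. In particular, $\min_sR_\infty(s)\le\frac98R^*$.
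\end{theorem}

On the stated range, \eqref{eq:dom} says that the meta-gradient stays away from zero until the risk is nearly optimal. Take $X$ deterministic and the covariance of $x'$ proportional to $I$, to $H$, or to a test covariance. The last statement then improves the constant of \cite[Theorem~3]{ali} for all three risks considered there.

The noiseless objective of \cite{wang} has a unique stationary point. With noise this can fail, and a local minimum can lose the full factor $9/8$, even against another step size.

\begin{proposition}\label{prop:sharp}
For every $\epsilon>0$ there are a task distribution satisfying Assumption~\ref{as:gen}, with $d=n=2$, and a number $\bar s\in(0,1)$ such that for all large $t$,
\[
R_t'(0)<0<R_t'(\bar s)\qquad\text{and}\qquad \min_{[0,\bar s]}R_t\ge\Big(\frac98-\epsilon\Big)\min_{[0,1]}R_t .
\]
\end{proposition}

To work with finitely many tasks we need bounds on fourth moments.

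\begin{assumption}\label{as:mom}
For some $K\ge3$, the numbers $L,\sigma,\rho,1/\rho$ are at most $K$. Also $\E\|x'\|^4\le Kd^2$, each noise variable has fourth moment at most $K\sigma^4$, and $\E\ip{v}{w^*}^4\le K\|v\|^4/d^2$ for all $v$.
\end{assumption}

The learner knows only $K$. It runs projected meta-gradient descent,
\begin{equation}\label{eq:mgd}
s_{k+1}=\mathrm{Proj}_{[0,K]}\big(s_k-h\hat F'(s_k)\big),\qquad h=\frac1{16K^2}.
\end{equation}

\begin{theorem}\label{thm:gd}
Suppose Assumptions~\ref{as:gen} and~\ref{as:mom} hold. Let $\epsilon\in(0,1)$, $t\ge K^2+C\epsilon^{-1}\log K$ and $m\ge\poly(K)/\epsilon^2$. With probability at least $0.99$, the iterates \eqref{eq:mgd} started at $s_0=0$ satisfy
\[
R_t(s_k)\le\Big(\frac98+\epsilon\Big)R^*\qquad\text{for all }k\ge CK^6/\epsilon .
\]
\end{theorem}

One validation sample per task is enough. Complete proofs for this section are in Appendix~\ref{app:opt}.

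\subsection{Proof Sketch of Theorem~\ref{thm:land}}

Consider gradient flow. Put $a=\rho s$, $x=\lambda/\rho$ and $z=(1+x)e^{-ax}$. Thus $z$ is the residual factor of gradient flow divided by that of ridge. Let $\pi$ be the probability measure $d\pi=d\mu/((1+x)R^*)$. Completing the square in \eqref{eq:risk} gives
\begin{equation}\label{eq:flow}
\frac{R_\infty(s)}{R^*}=1+\int\frac{(z-1)^2}{x}\,d\pi,\qquad
\frac{R_\infty'(s)}{2\rho R^*}=-\int z(z-1)\,d\pi,
\end{equation}
where $(z-1)^2/x$ is read as $0$ at $x=0$. The first integrand can be arbitrarily large. However, the second integral vanishes at a stationary point, so we may subtract any multiple of it. One multiplier works for the whole spectrum.

\begin{lemma}\label{lem:key}
Let $\kappa(a)=\frac12-\frac{3a}5$ on $[0,0.5]$. Let $\kappa(a)$ equal $0$, $-0.55$ and $-4$ on $(0.5,0.6]$, $(0.6,0.8]$ and $(0.8,1]$, respectively. For all $a\in[0,1]$ and $x>0$, the number $z=(1+x)e^{-ax}$ satisfies
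\[
\frac{(z-1)^2}{x}-\kappa(a)\,z(z-1)\le\frac18 .
\]
\end{lemma}

Integrating against $\pi$ gives \eqref{eq:dom} for $t=\infty$. For $a\ge1$ we have $z<1$ at every positive eigenvalue, so the risk is increasing there. For finite $t$ we show that the lemma holds with an additive error $C\ell/t$.

\section{Generalization at Every Noise Level}\label{sec:gen}

We now turn to the model of \cite{wang}. All inputs are independent $\mathcal N(0,I_d)$, the noise is Gaussian, and $w^*$ is uniform on the unit sphere. Hence $\Risk(\eta)=\E\|w_{t,\eta}-w^*\|^2$. A run is \emph{truncated} if one of its iterates has norm at least $B$. Its output is then $w_{t,\eta}=Bu_0$, where $u_0$ is a fixed unit vector. We fix $\sigma>0$, $\theta\in(1/2,1)$ and $B$, and assume throughout that
\begin{equation}\label{eq:range}
\frac nd\in[1-\theta,\theta]\cup[1/\theta,\infty),\qquad B\ge3+\frac{5\sigma}{\sqrt{1-\theta}} .
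\end{equation}
The setting of \cite{wang}, where $\sigma\ge1$ and $B=40\sigma$, is covered by $\theta=3/4$. Let $\etr$ and $\eva$ be arbitrary minimizers of $\Ftr$ and $\Fva$ over all $\eta\ge0$. The proofs show that minimizers exist on the events considered.

\paragraph{Train-by-train.}
The risk of the minimum-norm empirical risk minimizer $\hw$ is
\[
\Rerm=\Big(1-\frac nd\Big)_++\frac{\sigma^2\min(n,d)}{|n-d|-1}.
\]

\begin{theorem}\label{thm:tbt}
For every $\delta>0$ there are $c,C$, depending only on $\delta,\theta,\sigma,B$, such that the following holds. If $m\ge1$, $t\ge C$ and $n\ge C\log(2m)$, then with probability at least $1-\delta$ every minimizer $\etr$ satisfies
\[
\Big|\frac{n+d}{n}\,\etr-1\Big|\le\delta\qquad\text{and}\qquad
\big|\Risk(\etr)-\Rerm\big|\le C(e^{-ct}+e^{-cn}).
\]
\end{theorem}

So, to leading order, the learned step size does not respond to the noise level.

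\begin{corollary}\label{cor:large}
Let $\epsilon\in(0,1)$, $n\ge\max\{(1+2/\epsilon)(d+1),\,C\log(2m)\}$ and $t\ge C\log(n/(\epsilon d))$. Then $\Risk(\etr)\le(1+\epsilon)\sigma^2d/n$ with probability at least $0.99$.
\end{corollary}

The order $d/\epsilon$ is the right one for long unrolls, because $\Rerm=(1+\frac{d+1}{n-d-1})\sigma^2d/n$ when $n>d+1$.

\paragraph{Train-by-validation.}
Consider a sequence of problems with
\begin{equation}\label{eq:regime}
d\to\infty,\qquad d/n\to\gamma\in(0,\infty),\qquad t\to\infty,\qquad mn_2\to\infty,\qquad \log m=o(d).
\end{equation}
This allows $m=1$ or $n_2=1$, and it imposes no relation between $t$ and $d$. In limiting expressions we write $\rho=\sigma^2\gamma$. Let $\mu_\gamma$ be the Marchenko--Pastur law, with edges $\lambda_\pm=(1\pm\sqrt\gamma)^2$ (Appendix~\ref{app:tools}). Define
\begin{equation}\label{eq:limit}
\cR(s)=\int\Big(e^{-2s\lambda}+\rho\frac{(1-e^{-s\lambda})^2}{\lambda}\Big)d\mu_\gamma,\qquad
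\cR^*=\int\frac{\rho}{\lambda+\rho}\,d\mu_\gamma .
\end{equation}
Note that $\cR(\infty)=(1-1/\gamma)_++\sigma^2\min(1,\gamma)/|1-\gamma|$ is the limit of $\Rerm$.

\begin{theorem}\label{thm:tbv}
Assume \eqref{eq:range} and \eqref{eq:regime}, and put $D=2+2\gamma+\rho$.
\begin{enumerate}
\item[(a)] The equation $\cR'(s)=0$ has exactly one root $s^*$, which is the global minimizer of $\cR$. It satisfies
\[
\frac1{2D}\le s^*\le\frac1\rho,\qquad
\cR(s^*)\le\min\Big\{1-\frac1D,\ \frac98\cR^*\Big\},\qquad \cR(s^*)<\cR(\infty).
\]
\item[(b)] In probability, and uniformly over the choice of minimizer, $t\eva\to s^*$ and $\Risk(\eva)\to\cR(s^*)$.
\item[(c)] Fix $K\ge\max(3,\lambda_+,\rho,1/\rho)$. There is $c\in(0,1)$, depending only on $\gamma,\sigma,K$, such that the iterates \eqref{eq:mgd} satisfy $|s_k-s^*|\le K(1-c)^k+o_P(1)$, uniformly over $k\ge0$ and $s_0\in[0,K]$.
\end{enumerate}
\end{theorem}

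Combining the two theorems compares the methods at equal sample budgets.

\begin{corollary}\label{cor:sep}
Assume \eqref{eq:regime}. Let train-by-train use $n$ samples per task. Let train-by-validation hold out $n_2=o(d)$ of them and train on the rest. Suppose both training sizes satisfy \eqref{eq:range}. Then, for every $\sigma>0$,
\[
\Risk(\etr)-\Risk(\eva)\to\cR(\infty)-\cR(s^*)>0\qquad\text{in probability}.
\]
\end{corollary}

We also recover the finite-dimensional statement of \cite[Theorem~5]{wang}. Let $n,n_2\in[d/4,3d/4]$, $t\ge C$ and $d\ge C\log(2m)$. Then with probability at least $0.99$,
\[
\etr=\Theta(1),\quad \Risk(\etr)\ge\frac{\sigma^2}3,\qquad
\eva=\Theta(1/t),\quad\Risk(\eva)\le1-\frac1{11+4\sigma^2}.
\]
The first pair follows from Theorem~\ref{thm:tbt}. If the second pair failed for every $C$, a subsequence of counterexamples would satisfy \eqref{eq:regime} with $\gamma\in[4/3,4]$ and $D\le10+4\sigma^2$. This would contradict Theorem~\ref{thm:tbv}. Complete proofs for this section are in Appendix~\ref{app:gen}.

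\subsection{Proof Sketch for Train-by-train}

The step size $n/(n+d)$ contracts the two edges of the nonzero spectrum equally fast. On most tasks $\hw$ has constant mass near both edges. A noticeably different step size is slower at one edge, so its excess training loss is larger by a factor exponential in $t$. This locates $\etr$ without any uniform convergence over tasks, which is why one task is enough. On a new task, such a step size converges geometrically to $\hw$.

\subsection{Proof Sketch for Train-by-validation}

As in \cite{wang}, we treat small and large step sizes separately. For $\eta=O(1/t)$ the error on a single task concentrates around $\cR(\eta t)$. For larger $\eta$, either the run is truncated or it has converged on almost all of the spectrum. In both cases its error is at least about $\cR(\infty)$.

The validation loss must track this error uniformly over $\eta\ge0$, with no dependence on $t$. We show that the squared increments of the path $\eta\mapsto w_{t,\eta}$ are bounded by the increments of a bounded monotone function. The path therefore has covering numbers $O(1/\epsilon^2)$ for all $t$ and $d$, and chaining applies. Uniqueness of $s^*$ follows from a likelihood ratio comparison for the semicircle density $\lambda\,d\mu_\gamma$.

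\section{Conclusions}

For least squares with an isotropic ground truth, the validation objective can have spurious local minima. For long unrolls each stable one is within $9/8$ of optimally tuned ridge, and this factor is sharp. For isotropic Gaussian inputs the limiting objective has a single stationary point, and train-by-validation beats train-by-train at every noise level.

Some questions remain. We do not know the best constant for the globally optimal step size, which may be below $9/8$. Theorem~\ref{thm:tbv} gives no rate in $d$ and excludes $n/d\to1$. Our results do not cover an SGD inner loop. They also do not subsume the noiseless convergence theorem of \cite{wang}, which allows a fixed, non-isotropic initial error.

\appendix

\section{Proofs for Section~\ref{sec:opt}}\label{app:opt}

We first prove the scalar inequality, then extend it to finite $t$, and finally analyze meta-gradient descent.

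\subsection{The scalar inequality}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We begin with three elementary facts. Since $\partial_xz=e^{-ax}(1-a-ax)$,
\begin{equation}\label{eq:E1}
z\le1+(1-a)x,\qquad\text{and}\qquad z\le e^{a-1}/a\quad\text{if }a>0 .
\end{equation}
Next,
\begin{equation}\label{eq:E2}
(1+v)e^{-v/2}\ge1-v/9\qquad(v\ge0).
\end{equation}
This is clear for $v\ge9$. On $[0,9)$ the ratio of the two sides starts at $1$ and has logarithmic derivative $\frac{10}{(1+v)(9-v)}-\frac12$. The ratio therefore decreases only between $4-\sqrt5$ and $4+\sqrt5$. Its value at $4+\sqrt5$ is $9\frac{5+\sqrt5}{5-\sqrt5}e^{-2-\sqrt5/2}>1.04$, which proves \eqref{eq:E2}.

Finally, for $a\in[0,1/2]$, $\kappa=\kappa(a)$ and $v\ge0$,
\begin{equation}\label{eq:E3}
(1-a)v-\kappa v(1+v)\le\frac18,\qquad \frac{2a}9v+\kappa v(1-v)\le\frac18 .
\end{equation}
Both left sides are affine in $a$, so we check the endpoints. At $a=0$ both equal $v(1-v)/2\le1/8$. At $a=1/2$ they are $\frac{3v}{10}-\frac{v^2}5\le\frac9{80}$ and $\frac{14v}{45}-\frac{v^2}5\le\frac{49}{405}$.

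Now let $v=|z-1|$, and let $E$ denote the left side of the inequality in the lemma.

\paragraph{Case 1: $a\le1/2$.}
If $z\ge1$, then $v/x\le1-a$ by \eqref{eq:E1}, and the first bound in \eqref{eq:E3} gives $E\le1/8$. If $z<1$, then \eqref{eq:E2} gives $z\ge(1+2ax)e^{-ax}\ge1-2ax/9$. So $v/x\le2a/9$, and the second bound in \eqref{eq:E3} applies.

\medskip
In the remaining cases $a$ lies in one of three intervals $(a_-,a_+]$, and $\kappa\le0$. Put $Y=e^{a_--1}/a_--1$. We use the following values.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$(a_-,a_+]$&$|\kappa|$&$Y$&$Y\big(1-a_-+|\kappa|(1+Y)\big)$&$e^{4a_++1}$&$e^{8a_+-1}$\\
\midrule
$(0.5,0.6]$&$0$&$<0.214$&$<0.107$&$<29.97$&$<45$\\
$(0.6,0.8]$&$0.55$&$<0.118$&$<0.120$&$<67$&$<222$\\
$(0.8,1]$&$4$&$<0.024$&$<0.104$&$<149$&$<1097$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Case 2: $a>1/2$ and $z\ge1$.}
Since $z$ decreases in $a$, \eqref{eq:E1} gives $v\le Y$ and $v/x\le1-a_-$. Hence $E\le Y(1-a_-+|\kappa|(1+Y))<1/8$.

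\paragraph{Case 3: $a>1/2$ and $z<1$.}
Here $E=v^2/x-|\kappa|vz$, so we may assume $x<8$. Put $A=8|\kappa|+1$. We claim that
\begin{equation}\label{eq:G}
\log(1+x)+\log(1+Ax/8)-a_+x-\log(1-x/8)\ge0\qquad(0\le x<8).
\end{equation}
Bound the convex term $-\log(1-x/8)$ below by its tangent $x/8$ on $[0,4]$, and by its tangent $\log4+(x-6)/2$ on $[4,8)$. The resulting function is concave on each piece, so it suffices to check the endpoints. It vanishes at $0$. At $4$ the second tangent is the smaller one. The conditions at $4$ and $8$ are therefore
\[
30+80|\kappa|\ge e^{4a_++1},\qquad 72+288|\kappa|\ge e^{8a_+-1}.
\]
Both hold in every row of the table, which proves \eqref{eq:G}.

It follows that $1/z\le(8+Ax)/(8-x)$, that is, $v/z\le(A+1)x/(8-x)$. Rearranging gives $v^2(\frac1x-\frac18)\le(|\kappa|+\frac14)vz$. Thus
\[
E\le\frac{v^2}8+\frac{vz}4\le\frac{(v+z)^2}8=\frac18 .\qedhere
\]
\end{proof}

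\subsection{Stationary points for a finite unroll length}

\begin{lemma}\label{lem:finite}
Let $a\in[0,1]$, $x>0$, $ax\le t$ and $t\ge\ell\ge2+\log(1+x)$. Put $u=1-ax/t$, $z_t=(1+x)u^t$ and $\tilde z_t=(1+x)u^{t-1}$. Then
\[
\frac{(z_t-1)^2}{x}-\kappa(a)\,\tilde z_t(z_t-1)\le\frac18+\frac{C\ell}t .
\]
\end{lemma}

\begin{proof}
Let $b=ax$ and $z=(1+x)e^{-b}$. For $0\le b\le t$ and $t\ge2$ we have the standard bounds
\[
0\le e^{-b}-u^t\le b^2e^{-b}/t,\qquad u^{t-1}\le e^{-b/2}.
\]

Suppose $a>1/2$. Then $1+x\le1+2b$. So $z,z_t,\tilde z_t$ are bounded by an absolute constant, $|z_t-z|\le C/t$, and $\tilde z_t-z_t=(1+x)bu^{t-1}/t\le C/t$. Both $z$ and $z_t$ lie in $[1-x,1+x]$, so $|(z_t-1)^2-(z-1)^2|/x\le2|z_t-z|$. The claim now follows from Lemma~\ref{lem:key}.

Suppose $a\le1/2$, so that $\kappa>0$, and let $v=|z_t-1|$. If $z_t\ge1$, then $v\le z-1\le(1-a)x$ and $\tilde z_t\ge z_t$. The first bound in \eqref{eq:E3} gives the claim. If $z_t<1$, then \eqref{eq:E2} gives
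\[
z_t\ge(1+2b)u^t\ge1-\frac{2b}9-\frac{Cb}t,\qquad\text{so}\qquad\frac vx\le\frac{2a}9+\frac Ct .
\]
By the weighted AM--GM inequality,
\[
\tilde z_t=(1+x)^{1/t}z_t^{1-1/t}\le e^{\ell/t}(z_t+1/t)\le1-v+C\ell/t .
\]
The second bound in \eqref{eq:E3} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:land}]
Let $a=\rho s$ and $x=\lambda/\rho$, so that $u=1-s\lambda/t$. For every real $r$ and $x>0$,
\[
r^2+\frac{(1-r)^2}x=\frac1{1+x}\Big(1+\frac{((1+x)r-1)^2}x\Big).
\]
Substituting this in \eqref{eq:risk} and differentiating gives
\begin{equation}\label{eq:disc}
\frac{R_t(s)}{R^*}=1+\int\frac{(z_t-1)^2}x\,d\pi,\qquad
\frac{R_t'(s)}{2\rho R^*}=-\int\tilde z_t(z_t-1)\,d\pi .
\end{equation}
Both integrands vanish at $x=0$. Integrate Lemma~\ref{lem:finite} against $\pi$, or Lemma~\ref{lem:key} if $t=\infty$. Since $|\kappa|\le4$, we obtain \eqref{eq:dom}.

If $1/\rho\le s\le t/L$, then $z_t\le(1+x)e^{-x}<1$ for $x>0$, and so $R_t'(s)\ge0$. The inequality is strict when $s<t/L$, unless $\mu$ is concentrated at $0$. In that exceptional case $R_t\equiv R^*$. Otherwise every stationary point in $[0,t/L)$ is below $1/\rho$, and \eqref{eq:dom} applies to it. Finally, $R_\infty'(0)\le0\le R_\infty'(1/\rho)$, so $R_\infty$ has a stationary point.
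\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take standard Gaussian noise, $w^*$ uniform on the circle, and $X=\mathrm{diag}(1,\sqrt{2M})$ with $M$ large. Then $\rho=1$ and $H=\mathrm{diag}(1/2,M)$. Fix $p\in(0,1/4)$. Choose a deterministic $x'$ with $\|x'\|^2=2$ such that $\pi$ has mass $p$ at $1/2$ and mass $1-p$ at $M$. Let $\bar s=\log(2+2M)/M$.

Consider gradient flow. At $\bar s$, the large eigenvalue has $z=1/2$, and the small one has $z=\bar z:=\frac32e^{-\bar s/2}\in(1,\frac32)$. By \eqref{eq:flow},
\[
\frac{R_\infty'(\bar s)}{2R^*}\ge\frac{1-p}4-\frac{3p}4>0,\qquad
\min_{[0,\bar s]}\frac{R_\infty}{R^*}\ge1+2p(\bar z-1)^2 .
\]
Also $R_\infty'(0)<0$. At $s=2\log(3/2)<1$, the small eigenvalue has $z=1$ and the large one has $z\in(0,1)$. There $R_\infty/R^*\le1+1/M$. As $M\to\infty$ and $p\to1/4$, the ratio of the two risk bounds tends to $9/8$. For fixed $M$, the functions $R_t$ and $R_t'$ converge uniformly on $[0,1]$ to $R_\infty$ and $R_\infty'$.
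\end{proof}

\subsection{Convergence of meta-gradient descent}

\begin{lemma}\label{lem:unif}
Suppose Assumptions~\ref{as:gen} and~\ref{as:mom} hold and $t\ge K^2$. Let $Z=\hat F-R_t-\sigma^2$. Then $|R_t''|\le8K^2$ on $[0,K]$, and
\[
\E\sup_{[0,K]}|Z^{(j)}|\le\poly(K)/\sqrt m\qquad(j=0,1,2).
\]
\end{lemma}

\begin{proof}
For $s,\lambda\in[0,K]$ we have $u=1-s\lambda/t\in[0,1]$. Direct differentiation gives
\[
R_t''(s)=\int\frac{2\lambda}t\Big((2t-1)(\lambda+\rho)u^{2t-2}-(t-1)\rho u^{t-2}\Big)d\mu .
\]
The integrand is a difference of two numbers in $[0,8K^2]$, which proves the first claim.

Let $g$ be a function with $|g|\le G$ on $[0,L]$. Conditioning on the inputs gives
\[
\E\ip{x'}{g(H)w^*}^4\le K^2G^4,\qquad
\E\ip{x'}{g(H)X^\top\xi/n}^4\le K^2(\rho L)^2G^4 .
\]
For the second bound we used $\E\ip v\xi^4\le K\sigma^4\|v\|^4$ with $v=Xg(H)x'/n$, for which $\sigma^2\|v\|^2\le\rho LG^2\|x'\|^2/d$.

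The functions $r_s$ and $q_s$ and their first three derivatives in $s$ are bounded by $K^3$. By \eqref{eq:error}, each validation residual and its first three derivatives have $L^4$ norm at most $\poly(K)$. By the Leibniz rule and H\"older's inequality, the validation loss of one task and its first three derivatives have $L^2$ norm at most $\poly(K)$. The tasks are independent, so $\E|Z^{(j)}(s)|\le\poly(K)/\sqrt m$ for $j\le3$. Now use $\sup|Z^{(j)}|\le|Z^{(j)}(0)|+\int_0^K|Z^{(j+1)}|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Let $\delta=\epsilon/(20K^3)$. By Lemma~\ref{lem:unif} and Markov's inequality, with probability at least $0.99$ we have $|Z|,|Z'|,|Z''|\le\delta$ on $[0,K]$. Work on this event. Then $|\hat F''|\le9K^2\le1/h$, so $\hat F(s_k)$ is nonincreasing in $k$.

Suppose that $s_k\le1/\rho$ and $g:=-R_t'(s_k)>2\delta$. The step $-h\hat F'(s_k)$ lies between $h\delta$ and $\frac32hg<g/(8K^2)$. Since $|R_t''|\le8K^2$, the derivative $R_t'$ is negative on $[s_k,s_k+g/(8K^2))\cap[0,K]$. We know that $1/\rho\le K$ and $R_t'(1/\rho)\ge0$. Hence $s_k+g/(8K^2)\le1/\rho$. So the projection is inactive, and
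\[
s_k+h\delta\le s_{k+1}\le1/\rho,\qquad R_t'(s_{k+1})<0 .
\]
Initially $s_0=0$ and $R_t'(0)\le0$. There is thus an index $k_0\le K/(h\delta)=320K^6/\epsilon$ with $s_{k_0}\le1/\rho$ and $|R_t'(s_{k_0})|\le2\delta$.

For $k\ge k_0$, monotonicity of $\hat F(s_k)$ and Theorem~\ref{thm:land} give
\[
R_t(s_k)\le R_t(s_{k_0})+2\delta\le\Big(\frac98+\frac\epsilon2\Big)R^*+(4K+2)\delta .
\]
Since $R^*\ge1/(1+K^2)$, the last term is at most $\epsilon R^*/2$.
\end{proof}

\section{Proofs for Section~\ref{sec:gen}}\label{app:gen}

\paragraph{Notations.}
Constants may now depend on $\theta,\sigma,B$ and on any fixed tolerances. The untruncated iterates are
\[
\tilde w_{\tau,\eta}=\hw-(I-\eta H)^\tau\hw,
\]
and $\hw=X^\dagger Xw^*+X^\dagger\xi$ lies in the range of $H$. Put
\[
\nmin=\min(n,d),\quad\nmax=\max(n,d),\quad \bar H=\frac{X^\top X}{n+d},\quad
\omega=\frac{2\sqrt{nd}}{n+d},\quad\bar\omega=\frac{2\sqrt\theta}{1+\theta}.
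\]
By \eqref{eq:range}, $\nmin\le\theta\nmax$ and $\omega\le\bar\omega<1$. The facts (T1)--(T4) are listed in Appendix~\ref{app:tools}.

\subsection{Behavior of a single task}

Call a task \emph{$\zeta$-good} if $\|\hw\|\le B/3$ and every nonzero eigenvalue $\nu$ of $\bar H$ satisfies $|\nu-1|\le\omega+\zeta$. On such a task, a step size with $\eta\|H\|\le2$ is never truncated, because $\|\tilde w_{\tau,\eta}\|\le2\|\hw\|<B$.

\begin{lemma}\label{lem:good}
For fixed $\zeta>0$, a task is $\zeta$-good with probability at least $1-Ce^{-cn}$. For $n\ge C$, we have $\E\|\hw-w^*\|^2=\Rerm$ and $\E\|\hw-w^*\|^4\le C$.
\end{lemma}

\begin{proof}
The eigenvalue bound follows from (T1), since $(\sqrt{\nmax}\pm\sqrt{\nmin})^2/(n+d)=1\pm\omega$. By (T2), $\|X^\dagger\xi\|^2$ is distributed as $\sigma^2\chi^2_{\nmin}/\chi^2_{\nmax-\nmin+1}$, with independent numerator and denominator. With probability $1-Ce^{-cn}$, the first chi-square is at most $\nmax$ and the second is at least $(1-\theta)\nmax/2$. Then $\|\hw\|\le1+\sigma\sqrt{2/(1-\theta)}\le B/3$.

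For the moments, write $\|\hw-w^*\|^2=\|(I-X^\dagger X)w^*\|^2+\|X^\dagger\xi\|^2$. The first term is at most $1$ and has mean $(1-n/d)_+$. For the second, use $\E(\chi_j^2)^{-1}=1/(j-2)$ and $\E(\chi_j^2)^{-2}=1/((j-2)(j-4))$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $d\to\infty$ and $d/n\to\gamma\in(0,\infty)$. Suppose $f_d\to f$ and $g_d\to g$ uniformly on $[0,\lambda_++1]$, where $f$ and $g$ are bounded and $\mu_\gamma$-almost everywhere continuous. Then, in probability,
\[
\|f_d(H)w^*+g_d(H)X^\top\xi/n\|^2\to\int(f^2+\rho\lambda g^2)\,d\mu_\gamma .
\]
\end{lemma}

\begin{proof}
By (T1) we may assume $\|H\|\le\lambda_++1$. Write $w^*=v/\|v\|$ with $v\sim\mathcal N(0,I/d)$. Replacing $w^*$ by $v$ changes the vector by $o_P(1)$ in norm. Given $X$, the new vector is centered Gaussian with covariance $\frac1d\big(f_d(H)^2+\frac{\sigma^2d}nHg_d(H)^2\big)$. Its squared norm has conditional variance $O(1/d)$. Its conditional mean converges to the stated integral by (T3).
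\end{proof}

\subsection{Train-by-train}

We may decrease $\delta$, so assume $\delta\le(1-\bar\omega)/8$, and set $\zeta=\delta(1-\bar\omega)/3$. Let $P_+$ and $P_-$ be the spectral projections of $\bar H$ on $[1+\omega-\zeta,\infty)$ and $(0,1-\omega+\zeta]$.

\begin{lemma}\label{lem:spread}
There is $c_1>0$ such that, for $n\ge C$, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:spread}
\|P_+\hw\|^2\ge c_1,\qquad\|P_-\hw\|^2\ge c_1,\qquad\|Bu_0-\hw\|_{\bar H}^2\ge c_1 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\hw$ minimizes the training loss,
\[
\|Bu_0-\hw\|_H^2\ge\frac1n\|X(Bu_0-w^*)-\xi\|^2-\frac1n\|\xi\|^2 .
\]
Given $w^*$, the right side is an average of $n$ independent terms with bounded variance and mean $\|Bu_0-w^*\|^2\ge4$. The ratio $n/(n+d)$ is bounded below, so Chebyshev's inequality gives the third bound.

Suppose $\omega\le\zeta/4$. Then $n>d$, because $n<d$ would imply $\omega\ge\sqrt{1-\theta}>\zeta$. On a $(\zeta/2)$-good task we have $P_\pm\hw=\hw$. Also $\ip{\hw}{w^*}$ has mean $1$ and variance $\sigma^2/(n-d-1)$. So $\|\hw\|\ge1/2$ with probability tending to one as $n\to\infty$.

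Suppose $\omega>\zeta/4$. Then $d/n$ lies in a compact set $\Gamma\subset(0,\infty)\setminus\{1\}$. Consider any sequence with $n\to\infty$ and $d/n\to\gamma\in\Gamma$. By Lemma~\ref{lem:quad}, $\|P_\pm\hw\|^2$ is at least
\[
\mu_\gamma\big(\{\lambda\in[\lambda_-,\lambda_+]:|\lambda-\lambda_\pm|\le\zeta/2\}\big)-o_P(1).
\]
These masses are positive and continuous in $\gamma$. Take $c_1$ below half their minimum over $\Gamma$. The failure probability then tends to zero along every such sequence, and hence uniformly by compactness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tbt}]
By Lemma~\ref{lem:good} and a union bound, all $m$ tasks are $\zeta$-good with probability at least $1-\delta/2$. By Lemma~\ref{lem:spread} and Markov's inequality, at least half of them satisfy \eqref{eq:spread} with probability at least $1-\delta/2$. Work on both events.

Write $\eta=bn/(n+d)$, so that $\eta H=b\bar H$. Minimizing $\Ftr$ is the same as minimizing the task average $G(b)$ of $\|w_{t,\eta}-\hw\|_{\bar H}^2$. If $|b-1|\le\delta$, every nonzero eigenvalue on a good task satisfies
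\begin{equation}\label{eq:contract}
|1-b\nu|\le\omega+\zeta+2\delta\le(1+\bar\omega)/2<1 .
\end{equation}
On this interval there is no truncation, so $G$ is continuous there. Moreover $G(1)\le B^2(\omega+\zeta)^{2t}$.

If $b\ge1+\delta$, then on the range of $P_+$,
\[
b\nu-1\ge(1+\delta)(1+\omega-\zeta)-1\ge\omega+2\zeta .
\]
If $0\le b\le1-\delta$, then on the range of $P_-$,
\[
1-b\nu\ge1-(1-\delta)(1-\omega+\zeta)\ge\omega+2\zeta .
\]
Thus, for $|b-1|\ge\delta$, a task satisfying \eqref{eq:spread} contributes at least $c(\omega+2\zeta)^{2t}$ if it is not truncated. If it is truncated, it contributes at least $c_1$. Since $\omega+2\zeta\le1$,
\[
\inf_{|b-1|\ge\delta}G(b)\ge c(\omega+2\zeta)^{2t}\ge c(1+\zeta)^{2t}(\omega+\zeta)^{2t}>G(1)
\]
for $t\ge C$. So minimizers exist, and all of them satisfy $|b-1|\le\delta$.

Now run such a step size on a new task. If the task is good, \eqref{eq:contract} gives $\|w_{t,\eta}-\hw\|\le Be^{-ct}$. The squared errors of $w_{t,\eta}$ and $\hw$ then differ by at most $Ce^{-ct}$. The remaining tasks contribute at most $Ce^{-cn}$ to each of the two risks. For $w_{t,\eta}$ this follows from $\|w_{t,\eta}\|\le B$. For $\hw$ it follows from Cauchy--Schwarz and Lemma~\ref{lem:good}.
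\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
The lower bound on $n$ gives $\Rerm\le(1+\epsilon/2)\sigma^2d/n$. The lower bound on $t$ makes the first error term in Theorem~\ref{thm:tbt} at most $\epsilon\sigma^2d/(4n)$. The same holds for the second error term when $n\ge C$, because $\epsilon d/n\ge1/n^2$.
\end{proof}

\subsection{Train-by-validation}

\subsubsection{The limiting risk has one stationary point}

\begin{proof}[Proof of Theorem~\ref{thm:tbv}(a)]
Let $\Phi(a)=\int\lambda e^{-a\lambda}d\mu_\gamma$ and $\psi(a)=-a\Phi'(a)/\Phi(a)$. We first show that $\psi$ is increasing. The measure $\lambda\,d\mu_\gamma$ has density proportional to $\sqrt{(\lambda-\lambda_-)(\lambda_+-\lambda)}$. Put $W=\lambda_+-\lambda_-$ and substitute $v=a(\lambda-\lambda_-)$. This gives $\psi(a)=a\lambda_-+\E Y_a$, where $Y_a$ has density proportional to $\sqrt{v(aW-v)}\,e^{-v}$ on $[0,aW]$.

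For $a'>a$, the likelihood ratio of $Y_{a'}$ to $Y_a$ is proportional to $\sqrt{(a'W-v)/(aW-v)}$. It increases on $[0,aW)$, and the remaining mass of $Y_{a'}$ lies to the right of $aW$. So $\E Y_{a'}\ge\E Y_a$, and $\psi$ is increasing.

Differentiating \eqref{eq:limit} gives
\[
\cR'(s)=2\rho\int_s^{2s}\Phi(a)\,da-2\Phi(2s)=2\Phi(2s)\big(\rho sJ(s)-1\big),\qquad
J(s)=\int_1^2\frac{\Phi(bs)}{\Phi(2s)}\,db\ \ge1 .
\]
The logarithmic derivative in $s$ of the last integrand is $(\psi(2s)-\psi(bs))/s\ge0$. Hence $J$ is nondecreasing, and $\rho sJ(s)=1$ has a unique root $s^*\le1/\rho$. Comparing $J(s)$ with $J(s^*)$ also gives
\begin{equation}\label{eq:onepoint}
\frac{\cR'(s)}{s-s^*}\ge\frac{2\Phi(2s)}{s^*}>0\qquad(s\neq s^*).
\end{equation}
So $s^*$ is the global minimizer and $\cR(s^*)<\cR(\infty)$. Integrating Lemma~\ref{lem:key} as in \eqref{eq:flow}, with $\mu=\mu_\gamma$, gives $\cR(s^*)\le\frac98\cR^*$.

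Finally, the first two moments of $\mu_\gamma$ give $1-2s\le\cR(s)\le1-2s+Ds^2$. Taking $s=1/D$ yields $\cR(s^*)\le1-1/D$. The lower bound then forces $s^*\ge1/(2D)$.
\end{proof}

\subsubsection{Uniform control of the validation loss}

The first statement of the next lemma is the monotonicity of truncation proved in \cite[Appendix~B]{wang}. We include a short proof that covers our range of parameters.

\begin{lemma}\label{lem:path}
Suppose $0<\|\hw\|\le B/3$. The truncated step sizes form an interval $[\eta_c,\infty)$. There is a nondecreasing function $V:[0,\infty)\to[0,7B^2]$ such that
\[
\|w_{t,\eta}-w_{t,\eta'}\|^2\le|V(\eta)-V(\eta')|\qquad\text{for all }\eta,\eta'\ge0 .
\]
\end{lemma}

\begin{proof}
For $u=1-\eta\lambda\le1$ and $g=(1-u^\tau)^2$, we have
\[
\frac{\eta\,\partial_\eta g}{2\tau}=(1-u)u^{\tau-1}(1-u^\tau)\ge g-4 .
\]
Indeed, if $u<-1$, the middle expression equals $(1+|u|)|u|^{\tau-1}|1-u^\tau|\ge g$. If $|u|\le1$ and $\tau$ is odd, it is nonnegative and $g\le4$. If $|u|\le1$ and $\tau$ is even, it is at least $-2$ and $g\le1$. Summing over an eigenbasis gives
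\[
\eta\,\partial_\eta\|\tilde w_{\tau,\eta}\|^2\ge2\tau\big(\|\tilde w_{\tau,\eta}\|^2-4\|\hw\|^2\big).
\]
So once $\|\tilde w_{\tau,\eta}\|$ reaches $B$, it keeps increasing in $\eta$. This proves the first statement. By continuity, $\|\tilde w_{t,\eta_c}\|\le B$.

Let $\alpha_j$ be the coordinates of $\hw$ in an eigenbasis of $H$. Let $T_j(\eta)$ be the total variation of $\eta'\mapsto\alpha_j(1-\eta'\lambda_j)^t$ on $[0,\min(\eta,\eta_c)]$, and let $T_j=T_j(\eta_c)$. This function moves monotonically to zero and then monotonically away from zero. Hence $T_j\le|\alpha_j|(1+|1-\eta_c\lambda_j|^t)$, and
\[
\sum_jT_j^2\le\big(\|\hw\|+\|\hw-\tilde w_{t,\eta_c}\|\big)^2\le(5B/3)^2\le3B^2 .
\]
Define $V(\eta)=\sum_jT_j\,T_j(\eta)+4B^2\mathbf 1\{\eta\ge\eta_c\}$. Below $\eta_c$, the squared increment of coordinate $j$ is at most $T_j|T_j(\eta)-T_j(\eta')|$. Across $\eta_c$, the squared distance is at most $4B^2$. From $\eta_c$ on, the output is constant.
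\end{proof}

Let $Q(\eta)=\|w_{t,\eta}-w^*\|^2$ on one task, and let $\bar Q(\eta)$ be its average over the $m$ tasks.

\begin{lemma}\label{lem:valid}
Condition on the ground truths and training sets, and suppose that $0<\|\hw\|\le B/3$ on every task. Then, with an absolute constant $C$,
\[
\E\sup_{\eta\ge0}\big|\Fva(\eta)-\sigma^2-\bar Q(\eta)\big|\le\frac{CB^2}{\sqrt{mn_2}} .
\]
\end{lemma}

\begin{proof}
For task $i$, let $v_i(\eta)=(w_{t,\eta}-w^*,\sigma)\in\R^{d+1}$. Its norm is at most $2B$. The process in question is
\[
Z(\eta)=\frac1{mn_2}\sum_{i,j}\big(\ip{g_{ij}}{v_i(\eta)}^2-\|v_i(\eta)\|^2\big),
\]
where the $g_{ij}$ are independent standard Gaussian vectors. For $\|v\|,\|v'\|\le2B$, the difference $\ip gv^2-\ip g{v'}^2=\ip g{v-v'}\ip g{v+v'}$ has $L^4$ norm at most $CB\|v-v'\|$. Independent centered variables satisfy $\|\sum Y_i\|_{L^4}^2\le\sqrt3\sum\|Y_i\|_{L^4}^2$.

Let $\bar V$ be the task average of $V/(7B^2)$. Since all the functions $V$ are nondecreasing, Lemma~\ref{lem:path} gives
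\[
\|Z(\eta)-Z(\eta')\|_{L^4}\le\frac{CB^2}{\sqrt{mn_2}}\,|\bar V(\eta)-\bar V(\eta')|^{1/2}.
\]
As $\bar V$ takes values in $[0,1]$, the semimetric $|\bar V(\eta)-\bar V(\eta')|^{1/2}$ has $\epsilon$-packing numbers at most $1+\epsilon^{-2}$. Also $\int_0^1(1+\epsilon^{-2})^{1/4}d\epsilon<\infty$ and $\|Z(0)\|_{L^4}\le CB^2/\sqrt{mn_2}$. Now (T4) proves the bound on every finite set of step sizes. Monotone convergence and right continuity of $Z$ extend it to $[0,\infty)$.
\end{proof}

\subsubsection{Locating the learned step size}

Assume \eqref{eq:regime}. Fix $\zeta$ so small that, for large $d$, the nonzero eigenvalues of $H$ on a $\zeta$-good task lie in $[\lambda_-/2,\lambda_++1]$. Since $\log m=o(d)$, all $m$ tasks are good with probability tending to one. For fixed $S$ and large $t$, a good task is not truncated at any $s\in[0,S]$, and
\begin{equation}\label{eq:deriv}
\|\partial_s^jw_{t,s/t}\|\le B(\lambda_++1)^j\qquad(0\le j\le3,\ 0\le s\le S).
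\end{equation}

\begin{lemma}\label{lem:onetask}
For every $S$, $\sup_{s\le S}|Q(s/t)-\cR(s)|\to0$ in probability. For every $\epsilon>0$ and all sufficiently large fixed $S$, we have $\inf_{\eta\ge S/t}Q(\eta)\ge\cR(\infty)-\epsilon$ with probability tending to one.
\end{lemma}

\begin{proof}
Work on a good task. Convergence for each fixed $s$ follows from \eqref{eq:error} and Lemma~\ref{lem:quad}. By \eqref{eq:deriv}, the functions $s\mapsto Q(s/t)$ are uniformly Lipschitz on $[0,S]$. So the convergence is uniform.

For the second statement, note that a truncated run has
\[
Q\ge(B-1)^2\ge1+\sigma^2/(1-\theta)\ge\cR(\infty).
\]
Fix a small $\beta>0$. Suppose $\eta\ge(2+\beta)/\lambda_+$. Then each eigenvalue $\lambda\ge(1-\beta/4)\lambda_+$ has $|1-\eta\lambda|\ge1+\beta/4$. By Lemma~\ref{lem:quad}, the component of $\hw$ on these eigenvalues has norm at least a positive constant, with probability tending to one. Since $t\to\infty$, all such step sizes are then truncated.

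It remains to treat untruncated runs with $S/t\le\eta\le(2+\beta)/\lambda_+$. Let $P$ be the spectral projection of $H$ on $[0,(1-\beta)\lambda_+]$. Every nonzero eigenvalue in this range satisfies $S\lambda_-/(2t)\le\eta\lambda\le2-\beta$. Therefore
\[
\sqrt{Q(\eta)}\ge\|P(\hw-w^*)\|-B\max\big\{e^{-S\lambda_-/2},(1-\beta)^t\big\}.
\]
By Lemma~\ref{lem:quad},
\[
\|P(\hw-w^*)\|^2\to\cR(\infty)-\rho\int_{\lambda>(1-\beta)\lambda_+}\lambda^{-1}d\mu_\gamma .
\]
Choose $\beta$ small and then $S$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tbv}(b)]
Take $\epsilon=(\cR(\infty)-\cR(s^*))/2$, and take $S>s^*$ as in Lemma~\ref{lem:onetask}. Since $0\le Q\le(B+1)^2$, both
\[
\sup_{s\le S}|Q(s/t)-\cR(s)|\qquad\text{and}\qquad\Big(\cR(\infty)-\epsilon-\inf_{\eta\ge S/t}Q(\eta)\Big)_+
\]
tend to zero in expectation. By convexity the same holds with $\bar Q$ in place of $Q$. Also $R_t\to\cR$ uniformly on $[0,S]$. Lemma~\ref{lem:valid} now gives
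\begin{equation}\label{eq:final}
\sup_{s\le S}|\hat F(s)-\sigma^2-\cR(s)|=o_P(1),\qquad
\inf_{s\ge S}\hat F(s)\ge\sigma^2+\cR(s^*)+\epsilon-o_P(1).
\end{equation}
With probability tending to one, $\hat F$ is continuous on $[0,S]$ and all its global minimizers lie there. The continuous function $\cR$ has the unique minimizer $s^*$. So all minimizers of $\hat F$ converge to $s^*$, and their risks converge to $\cR(s^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tbv}(c)]
Let $Z=\hat F-\sigma^2-\cR$ on $[0,K]$. The first part of \eqref{eq:final} holds for every fixed $S$, so $\sup|Z|=o_P(1)$. Conditionally on good tasks, \eqref{eq:deriv} gives $\E|\hat F^{(j)}(s)|\le C$ for $j\le3$. Therefore $\sup|Z''|\le|Z''(0)|+\int_0^K|Z'''|=O_P(1)$. Taylor's formula gives
\[
\sup|Z'|\le\frac2a\sup|Z|+\frac a2\sup|Z''|\qquad(0<a\le K/2).
\]
Since $a$ can be arbitrarily small, $\Delta:=\sup|Z'|=o_P(1)$.

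The calculation in Lemma~\ref{lem:unif} gives $|\cR''|\le8K^2$. With \eqref{eq:onepoint}, this shows that $\cR'(s)/(s-s^*)$ lies in $[c_0,8K^2]$ on $[0,K]\setminus\{s^*\}$, where $c_0=2\Phi(2K)/s^*$. Projection does not increase the distance to $s^*\in[0,K]$. Hence
\[
|s_{k+1}-s^*|\le(1-hc_0)|s_k-s^*|+h\Delta ,
\]
and so $|s_k-s^*|\le K(1-hc_0)^k+\Delta/c_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Both $d/n$ and $d/(n-n_2)$ tend to $\gamma$. Theorem~\ref{thm:tbt}, with $\delta$ arbitrarily small, gives $\Risk(\etr)\to\cR(\infty)$. Theorem~\ref{thm:tbv} gives $\Risk(\eva)\to\cR(s^*)<\cR(\infty)$.
\end{proof}

\section{Tools}\label{app:tools}

In (T1) and (T3), $X$ is an $n\times d$ matrix of independent standard Gaussians.

\paragraph{(T1) Extreme singular values \cite[Corollary~5.35]{versh}.}
For $a\ge0$, with probability at least $1-2e^{-a^2/2}$, all $\nmin$ singular values of $X$ lie within $\sqrt{\nmin}+a$ of $\sqrt{\nmax}$.

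\paragraph{(T2) Inverse Wishart forms \cite[Theorem~3.2.12]{muirhead}.}
Let $W$ be a standard $p\times p$ Wishart matrix with $N\ge p$ degrees of freedom. Let $g$ be an independent vector that is almost surely nonzero. Then $\|g\|^2/(g^\top W^{-1}g)$ has law $\chi^2_{N-p+1}$ and is independent of $g$.

\paragraph{(T3) The Marchenko--Pastur law \cite[Chapter~3]{bs}.}
If $d\to\infty$ and $d/n\to\gamma\in(0,\infty)$, the empirical spectral distribution of $X^\top X/n$ converges weakly in probability to
\[
\mu_\gamma=(1-1/\gamma)_+\,\delta_0+\frac{\sqrt{(\lambda-\lambda_-)(\lambda_+-\lambda)}}{2\pi\gamma\lambda}\,\mathbf 1_{[\lambda_-,\lambda_+]}\,d\lambda .
\]
It satisfies $\int\lambda\,d\mu_\gamma=1$ and $\int\lambda^2d\mu_\gamma=1+\gamma$. For $\gamma\ne1$, it also satisfies $\gamma\int_{\lambda>0}\lambda^{-1}d\mu_\gamma=\min(1,\gamma)/|1-\gamma|$.

\paragraph{(T4) Chaining \cite[Corollary~2.2.5]{vw}.}
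Let $(T,\varrho)$ be a finite semimetric space with packing numbers $N(\epsilon)$. If $\|Z(a)-Z(b)\|_{L^4}\le\varrho(a,b)$ for all $a,b\in T$, then
\[
\Big\|\max_{a,b\in T}|Z(a)-Z(b)|\Big\|_{L^4}\le C\int_0^{\mathrm{diam}\,T}N(\epsilon)^{1/4}\,d\epsilon ,
\]
where $C$ is an absolute constant.

\end{document}
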